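\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Ds}{D^\star}
\newcommand{\Dt}{D_{\mathrm{true}}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Lb}{\bar{\Lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Convolutional Analysis Operator Learning:\\ Elementary Proofs of the Filter Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convolutional analysis operator learning (CAOL) fits a bank of sparsifying filters to a collection of training images.
Chun, Hong, Adcock, and Fessler bounded the error of its filter update using a perturbation theorem for polar factors and two Bernstein inequalities.
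This paper proves their results without those tools.
The \emph{deterministic} bound follows in three lines from comparing the cost of the computed filters with the cost of the true ones.
The \emph{high probability} bound needs one further inequality of Hoeffding type, which we prove by a short convexity argument.
The proofs are self-contained and give slightly more than the original statements: they need fewer rank assumptions, the constant drops from $5$ to $4$, and the failure probability has no factor of the filter size.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parsifying} filters for imaging problems can be learned from examples.
\emph{Convolutional analysis operator learning} (CAOL) \cite{CF} does so from whole images, which avoids storing overlapping patches and makes large training sets practical.
Chun, Hong, Adcock, and Fessler \cite{CHAF} quantified what such training sets gain.
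Their central theorem is a deterministic bound on the error of one filter update, from which they derive bounds in expectation and with high probability.

The proof in \cite{CHAF} writes the computed and the true filters as solutions of two orthogonal Procrustes problems, solves both by polar decomposition, and applies a perturbation theorem of Li \cite{Li}.
The high probability bound then uses a vector Bernstein inequality, a matrix Bernstein inequality, and Weyl's inequality.

This paper shows that neither Procrustes problem has to be solved.
The true filters fit the noiseless codes exactly, so the cost is an explicit quadratic in the filter error.
The \emph{deterministic} bound can be read off from this quadratic, and the \emph{expected} error bound follows.
(See Theorem~\ref{t:det} and Corollary~\ref{c:exp}.)
For the \emph{high probability} bound we measure both random sums in the Frobenius norm, so that one elementary lemma handles the numerator and the denominator.
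(See Theorem~\ref{t:prob}.)
Each statement implies its counterpart in \cite{CHAF}, and no proof below relies on a cited result.

\section{Background and Preliminaries}

\subsection{The CAOL model}

Given training images $x_1,\dots,x_L\in\bbC^N$ and a parameter $\alpha>0$, CAOL \cite{CF} minimizes
\[
\sum_{l=1}^L\sum_{k=1}^K \big(\|d_k\circledast x_l-z_{l,k}\|_2^2+\alpha\|z_{l,k}\|_0\big)
\]
over codes $z_{l,k}\in\bbC^N$ and filter matrices $D=[d_1,\dots,d_K]\in\bbC^{R\times K}$ with $DD^H=\frac1R I$, where $K\ge R$.
Here $\circledast$ is circular convolution and $\|\cdot\|_0$ counts nonzero entries.
The codes and the filters are updated in turn, and the results below concern one filter update.

\subsection{The filter update as a least-squares problem}

We keep the notation of \cite{CHAF}.
Let $\Psi_l\in\bbC^{N\times R}$ have as columns the circular shifts of $x_l$ by $0,\dots,R-1$ places, so that $d\circledast x_l=\Psi_l d$.
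With the codes $Z_l=[z_{l,1},\dots,z_{l,K}]$ held fixed, the update is
\begin{equation}
\Ds\in\argmin_{D\,:\,DD^H=\frac1R I}\ \sum_{l=1}^L\|\Psi_lD-Z_l\|_F^2 .
\tag{P}\label{P}
\end{equation}
The true filter matrix $\Dt$ satisfies the same constraint, and the \emph{model mismatch} $E_l\in\bbC^{N\times K}$ is defined by
\begin{equation}\label{model}
Z_l=\Psi_l\Dt+E_l,\qquad l=1,\dots,L.
\end{equation}
The data enter the bounds through the two sums
\begin{equation}\label{AB}
A:=\sum_{l=1}^L\Psi_l^H\Psi_l,\qquad B:=\sum_{l=1}^L\Psi_l^HE_l .
\end{equation}
We write $\ip{X}{Y}:=\operatorname{Re}\tr(X^HY)$ for the real inner product that induces $\|\cdot\|_F$, and $\lmin$, $\lmax$ for the extreme eigenvalues of a Hermitian matrix.

\section{Main Results:\\ Error Bounds for the Filter Update}

This section states the three bounds and checks that each contains the corresponding result of \cite[\S III]{CHAF}.
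The first is \emph{deterministic}.

\begin{theorem}\label{t:det}
Suppose that $\lmin(A)>0$. Then every solution $\Ds$ of \eqref{P} satisfies
\begin{equation}\label{det}
\|\Ds-\Dt\|_F^2\le 4\,
\frac{\|\sum_{l=1}^L\Psi_l^HE_l\|_F^2}{\lmin^2(\sum_{l=1}^L\Psi_l^H\Psi_l)} .
\end{equation}
\end{theorem}

The theorem in \cite{CHAF} is \eqref{det} with $5$ in place of $4$, under the assumption that $\sum_l\Psi_l^HZ_l$ and $A\Dt$ both have rank $R$.
The second of these conditions makes the positive semidefinite matrix $A$ invertible, so Theorem~\ref{t:det} applies.
The first is not needed.

The constant $4$ cannot be lowered, even under both rank conditions.
Take $L=1$, $N\ge R$, and $x_1=(1,0,\dots,0)^T$, so that $A=I$, and let $E_1=-(1+\epsilon)\Psi_1\Dt$ with $\epsilon>0$.
The cost in \eqref{P} is then $\|D+\epsilon\Dt\|_F^2$.
All feasible matrices have unit Frobenius norm, so $\Ds=-\Dt$, and the two sides of \eqref{det} are $4$ and $4(1+\epsilon)^2$.

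Averaging over the mismatch gives the \emph{expected} error bound of \cite{CHAF}, again with $4$ in place of $5$.

\begin{corollary}\label{c:exp}
Fix the training images, with $\lmin(A)>0$.
Let $E_1,\dots,E_L$ be independent, with zero means and finite second moments.
Then any measurable choice of $\Ds$ satisfies
\begin{equation}\label{exp}
\bbE\|\Ds-\Dt\|_F^2\le4\bar\sigma^2\rho^2,
\end{equation}
where
\[
\bar\sigma^2:=\max_{l}\lmax\big(\bbE(E_lE_l^H)\big),\qquad
\rho^2:=\frac{\tr(A)}{\lmin^2(A)} .
\]
\end{corollary}

The \emph{high probability} bound lets the images be random too, and the mismatch may be biased or correlated with them.

\begin{theorem}\label{t:prob}
Let $(x_1,E_1),\dots,(x_L,E_L)$ be independent copies of a pair $(x,E)$ with $\|x\|_2\le\gamma$ and $\|E\|_F\le\sigma$ almost surely.
Let $\Psi$ be the matrix of shifts of $x$, put $\Lb:=\bbE(\Psi^H\Psi)$, and let $0<\delta<\lmin(\Lb)/(2R\gamma^2)$.
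With probability at least $1-4e^{-L\delta^2/2}$, every solution $\Ds$ of \eqref{P} satisfies
\begin{equation}\label{prob}
\|\Ds-\Dt\|_F^2\le4\bigg\{
\frac{\|\bbE(\Psi^HE)\|_F+2\sigma\gamma\sqrt R\,\delta}{\lmin(\Lb)-2\gamma^2R\delta}
\bigg\}^{2}.
\end{equation}
\end{theorem}

The version in \cite{CHAF} has the same range of $\delta$ and also assumes the two rank conditions almost surely.
Its error bound is larger, since it has the constant $5$ and an extra summand $\sigma\sqrt{\tr(\Lb)/L}$ in the numerator.
It is asserted with probability at least $1-p$, where
\[
p:=3R\exp\Big(-L\frac{\delta^2/2}{3+\delta/3}\Big)\ge2e^{-L\delta^2/4}.
\]
That assertion is trivial if $p\ge1$, and otherwise $4e^{-L\delta^2/2}\le p^2\le p$.
Theorem~\ref{t:prob} therefore implies it for all values of the parameters.

\section{Related Works}

The model, the matrix form \eqref{P}, and the shape of all three bounds are due to \cite{CHAF}, as is the variance computation in Section~\ref{s:exp}.
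We know of no later proof of these bounds.
The perturbation theorem used there \cite{Li} was sharpened by Li and Sun \cite{LS}, and further by Xu and Zhang \cite{XZ}.
Substituting the Li--Sun bound into the proof in \cite{CHAF} would also give the constant $4$, but that route still needs the polar decompositions, both rank conditions, and the perturbation theorem itself.

Comparing the cost of an estimator with that of the true parameter is the standard ``basic inequality'' of least-squares theory; see, e.g., \cite{vdG}.
For orthogonality constraints, the closest argument we know is that of Liu, Yue, and So \cite[Lem.~2]{LYS}, who obtain a factor $2$ for projections onto closed subgroups of the orthogonal group from optimality and the triangle inequality.
Their lemma gives \eqref{det} for real data when $K=R$ and $A$ is a multiple of the identity.
Quadratic growth of the Procrustes cost about a general minimizer is also known \cite[Thm.~2.15]{YH}; we need only the case of zero residual, where it is immediate.

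Lemma~\ref{l:conc} below is a special case of an inequality of Pinelis \cite{Pin}, and the idea of tracking the hyperbolic cosine of the norm comes from his proof.
We verify the induction step by applying Hoeffding's chord argument \cite{Hoe} to the squared norm, and claim no priority for this variant.
Rosasco, Belkin, and De~Vito \cite{RBD} used Hilbert-space concentration in the same way as we do, to simplify spectral estimates for empirical operators.
The contribution of the present paper is to show that these classical devices give all the bounds of \cite{CHAF} with no loss.

\section{Proof of Theorem~\ref{t:det}}

Put $\Delta:=\Ds-\Dt$.
By \eqref{model}, the $l$th residual in \eqref{P} is $\Psi_l\Delta-E_l$ at $\Ds$ and $-E_l$ at $\Dt$.
Since $\Ds$ is optimal and $\Dt$ is feasible,
\begin{align*}
0&\ge\sum_{l=1}^L\big(\|\Psi_l\Delta-E_l\|_F^2-\|E_l\|_F^2\big)\\
&=\ip{\Delta}{A\Delta}-2\ip{\Delta}{B}\\
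&\ge\lmin(A)\|\Delta\|_F^2-2\|\Delta\|_F\|B\|_F ,
\end{align*}
where the last line uses $v^HAv\ge\lmin(A)\|v\|_2^2$ for each column $v$ of $\Delta$, and the Cauchy--Schwarz inequality.
Hence $\|\Delta\|_F\le2\|B\|_F/\lmin(A)$, and squaring gives \eqref{det}.

\section{Proof of Corollary~\ref{c:exp}}\label{s:exp}

The summands $\Psi_l^HE_l$ of $B$ are independent and centered, so the cross terms in $\bbE\|B\|_F^2$ vanish.
This leaves
\[
\bbE\|B\|_F^2=\sum_{l=1}^L\tr\big(\Psi_l^H\,\bbE(E_lE_l^H)\,\Psi_l\big)\le\bar\sigma^2\tr(A).
\]
Taking expectations in \eqref{det} gives \eqref{exp}.

\section{Proof of Theorem~\ref{t:prob}}

We first prove a tail bound for sums of bounded random matrices, and then apply it to the two sums in \eqref{AB}.

\subsection{Tail bound in the Frobenius norm}

\begin{lemma}\label{l:conc}
Let $X_1,\dots,X_L$ be independent random matrices of the same size, with $\|X_l\|_F\le b$ almost surely.
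For every $\delta>0$,
\[
\bbP\Big\{\Big\|\sum_{l=1}^L(X_l-\bbE X_l)\Big\|_F>2bL\delta\Big\}\le2e^{-L\delta^2/2}.
\]
\end{lemma}

\begin{IEEEproof}
The case $b=0$ is trivial.
Otherwise put $\xi_l:=\delta(X_l-\bbE X_l)/(2b)$, so that $\bbE\xi_l=0$ and $\|\xi_l\|_F\le\delta$.
The event in question is $\|\sum_l\xi_l\|_F>L\delta^2$.

Fix $l$ and a deterministic matrix $S$.
Let $a:=\|S\|_F$ and $u:=\ip{S}{\xi_l}/(a\delta)$, with $u:=0$ if $a=0$.
Then $|u|\le1$, $\bbE u=0$, and
\begin{align*}
\|S+\xi_l\|_F^2&\le a^2+2a\delta u+\delta^2\\
&=\frac{1+u}{2}(a+\delta)^2+\frac{1-u}{2}(a-\delta)^2 .
\end{align*}
The function $t\mapsto\cosh\sqrt t=\sum_{j\ge0}t^j/(2j)!$ is increasing and convex on $[0,\infty)$, because its coefficients are positive.
Applying it to both sides and taking expectations gives
\begin{align}
\bbE\cosh\|S+\xi_l\|_F&\le\tfrac12\cosh(a+\delta)+\tfrac12\cosh(a-\delta)\nonumber\\
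&=\cosh\|S\|_F\,\cosh\delta .\label{step}
\end{align}
By independence, \eqref{step} applies conditionally on $\xi_1,\dots,\xi_{l-1}$ with $S=\xi_1+\dots+\xi_{l-1}$.
Induction on $l$ yields $\bbE\cosh\|\sum_{l=1}^L\xi_l\|_F\le(\cosh\delta)^L$.
By Markov's inequality and the bounds $e^t/2\le\cosh t\le e^{t^2/2}$,
\[
\bbP\Big\{\Big\|\sum_{l=1}^L\xi_l\Big\|_F>L\delta^2\Big\}
\le\frac{(\cosh\delta)^L}{\cosh(L\delta^2)}\le2e^{-L\delta^2/2},
\]
as claimed.
\end{IEEEproof}

\subsection{Bounds for numerator and denominator}

Each of the $R$ columns of $\Psi_l$ has norm at most $\gamma$, so $\|\Psi_l\|_F\le\gamma\sqrt R$.
It follows that $\|\Psi_l^HE_l\|_F\le\sigma\gamma\sqrt R$ and $\|\Psi_l^H\Psi_l\|_F\le\gamma^2R$ almost surely.
Apply Lemma~\ref{l:conc} to each of these two sequences.
By a union bound, with probability at least $1-4e^{-L\delta^2/2}$ we have both
\begin{align}
\|B-L\,\bbE(\Psi^HE)\|_F&\le2\sigma\gamma\sqrt R\,L\delta,\label{devB}\\
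\|A-L\Lb\|_F&\le2\gamma^2R\,L\delta.\label{devA}
\end{align}
On this event, \eqref{devB} and the triangle inequality give
\[
\|B\|_F\le L\big\{\|\bbE(\Psi^HE)\|_F+2\sigma\gamma\sqrt R\,\delta\big\}.
\]
Every unit vector $v$ satisfies $v^HAv\ge L\,v^H\Lb v-\|A-L\Lb\|_F$, so \eqref{devA} gives
\[
\lmin(A)\ge L\big\{\lmin(\Lb)-2\gamma^2R\delta\big\}>0 .
\]
Theorem~\ref{t:det} therefore applies, and inserting the last two displays into \eqref{det} gives \eqref{prob}.

\end{document}
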